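# The Error Floor of the Stochastic Partition Function Bound Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the Stochastic Partition Function Bound method (SPFB) of Wang and Choromanska can fit a regularized log-linear model. The method was reported to converge at rate $O(1/t)$. We show that it has an error floor, and we find the worst-case excess loss of its limits up to absolute constants. With $n\ge4$ labels, batch size $m$ and condition number $\kappa\ge Cn^2$, the floor is of order

$$\min\Big\{\frac{n^2\kappa^3}{m^2},\ \ \log n+\kappa\min\Big(\frac nm,\Big(\frac nm\Big)^{2/3}\Big)\Big\}.$$

Thus a small error $\varepsilon$ requires batches of size $\Theta(n\kappa^{3/2}/\sqrt\varepsilon)$. No tighter quadratic bound can lower the floor by more than a factor $O(\log^2\kappa)$. We also give a logistic regression problem on which the optimum classifies 99% of the data correctly, while SPFB converges to a model that classifies 1% correctly.

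## 1 Introduction

Fitting a log-linear model requires minimizing a sum of log-partition functions. Bound majorization replaces each of them by a quadratic upper bound and minimizes the result. Examples include the fixed-curvature bound of Böhning and Lindsay [2], the logistic bound of Jaakkola and Jordan [7], and its extension to many labels by Jebara and Choromanska [8]. The sharpness of such bounds is studied in [3, 5].

There are three ways to use these bounds with sampled data: i) accumulate the surrogates over time [4, 9], ii) estimate the curvature and the gradient on independent batches [1], or iii) compute both on one batch and step toward the minimizer of that batch's surrogate. SPFB [14] takes the third route, and Theorem 2 of [14] asserts an expected excess loss of $O(1/t)$. Its proof takes an expectation as though the curvature were independent of the stochastic gradient.

This kind of dependence is a known source of bias. Aravkin et al. [1] note that their analysis of the same bound needs two independent batches. Tatzel et al. [13] and Nayak et al. [10] study the effect in deep learning and propose corrections. Goldshlager et al. [6] remove it from subsampled natural gradient by volume sampling. For the related problem of averaging minimizers computed on $m$ samples, Zhang et al. [15] bound the squared bias by $O(1/m^2)$ with problem-dependent constants, and Shamir et al. [12] show that averaging can fail under weak regularization. To our knowledge, the worst-case loss of a stochastic partition function bound method has not been determined.

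In this paper we determine it for SPFB at every batch size. The familiar $1/m^2$ behavior is only the last of four regimes. In the other three, the answer depends on the structure of the partition function bound, which we control through an entropy inequality. We then show that the floor survives every tightening of the bound.

## 2 Method

Consider training data $\{(x_j,y_j)\}_{j=1}^T$ with labels in $\{1,\dots,n\}$ and features $f_j(y)\in\mathbb R^d$. Let

$$Z_j(\theta)=\sum_{y=1}^n e^{\theta^\top f_j(y)},\qquad \ell_j(\theta)=\log Z_j(\theta)-\theta^\top f_j(y_j),\qquad L(\theta)=\frac1T\sum_{j=1}^T\ell_j(\theta)+\frac\lambda2\|\theta\|^2.$$

The excess loss is $\mathcal E=L-\min L$. Let $\mathcal P(n,\kappa)$ be the class of such problems, with any $d$ and $T$, for which $\|f_j(y)-f_j(y')\|^2\le\kappa\lambda$ for all $j,y,y'$.

For a single example, dropping the index $j$, define

$$z_i=\sum_{y\le i}e^{\theta^\top f(y)},\quad \mu_i=\frac1{z_i}\sum_{y\le i}e^{\theta^\top f(y)}f(y),\quad l_i=f(i)-\mu_{i-1},\quad u_i=\theta^\top f(i)-\log z_{i-1}.$$

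Algorithm 1 of [14] returns the matrix

$$\Sigma(\theta)=\sum_{i=2}^n\beta(u_i)\,l_il_i^\top,\qquad \beta(u)=\frac{\tanh(u/2)}{2u}.\tag{2.1}$$

**Theorem 1** [8]. *For all $\theta,x\in\mathbb R^d$,*

$$\log Z(\theta+x)\le\log Z(\theta)+x^\top\mu_n+\tfrac12x^\top\Sigma(\theta)x.\tag{2.2}$$

### 2.1 The error floor of SPFB

At each step, draw an independent uniform subset $B$ of $m\le T$ examples. Write $\Sigma_B$ and $g_B$ for the averages of $\Sigma_j$ and $\nabla\ell_j$ over $B$. The update is

$$\theta_{t+1}=\theta_t+\eta_t\Delta_{B_t}(\theta_t),\qquad \Delta_B(\theta)=-(\Sigma_B+\lambda I)^{-1}(g_B+\lambda\theta).\tag{2.3}$$

For $m=1$ this is Algorithm 2 of [14]. For larger batches we average as in [1]. A *schedule* is a deterministic sequence $\eta_t>0$ with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. This includes $\eta_t=\eta_0/t$ for every $\eta_0>0$.

Call $\theta$ a *rest point* if the mean step $v(\theta)=\mathbb E\Delta_B(\theta)$ vanishes. Almost surely, any limit of the iterates is a rest point. Indeed, when the iterates converge, so does the martingale $\sum\eta_t(\Delta_{B_t}-v)(\theta_t)$, and hence so does $\sum\eta_tv(\theta_t)$. Put

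$$\Phi=\min\Big\{\frac{n^2\kappa^3}{m^2},\ \ \log n+\kappa\min\Big(\frac nm,\Big(\frac nm\Big)^{2/3}\Big)\Big\}.$$

Throughout, $c$ and $C$ denote positive absolute constants. The next two theorems show that the worst-case floor has order $\Phi$.

**Theorem 2.** *Let $n\ge2$ and $\kappa\ge1$, and take any problem in $\mathcal P(n,\kappa)$.*

*(a) Every rest point has $\mathcal E\le2\Phi$.*

*(b) For every schedule and initial point, $\limsup_t\mathcal E(\theta_t)\le n^2\kappa^3/(8m^2)$ almost surely.*

**Theorem 3.** *Let $n\ge4$ and $\kappa\ge Cn^2$.*

*(a) If $m\le n\kappa/(1800\log n)$, some problem in $\mathcal P(n,\kappa)$ has a rest point with $\mathcal E\ge c\Phi$. On this problem, for every schedule and every initial point, $\liminf_t\mathcal E(\theta_t)\ge c\Phi$ almost surely.*

*(b) For every larger $m$, every schedule and every $\delta>0$, there are a problem in $\mathcal P(n,\kappa)$ and an initial point from which SPFB converges, with probability at least $1-\delta$, to a rest point with $\mathcal E\ge c\Phi$.*

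The four regimes are as follows.

| Batch size | Order of the floor |
|---|---|
| $m\le n$ | $\kappa(n/m)^{2/3}$ |
| $n\le m\le n\kappa/\log n$ | $n\kappa/m$ |
| $n\kappa/\log n\le m\le n\kappa^{3/2}/\sqrt{\log n}$ | $\log n$ |
| $m\ge n\kappa^{3/2}/\sqrt{\log n}$ | $n^2\kappa^3/m^2$ |

The untrained model $\theta=0$ has loss $\log n$. In the first two regimes SPFB can therefore do far worse than not training, and in the third its worst case is of the same order as not training.

For $\varepsilon<c\log n$, Theorems 2(b) and 3 show that the smallest batch size guaranteeing $\limsup_t\mathcal E(\theta_t)\le\varepsilon$ on all problems and initial points is

$$m=\Theta\big(n\kappa^{3/2}/\sqrt\varepsilon\big).$$

The lower bounds use labels of negligible probability. Such labels barely affect the loss, but they keep a substantial weight in (2.1). They can couple a parameter private to one example with a parameter shared by all examples. Each step moves the private parameter and drags the shared one with it. The regularizer later erases the private move, while the drag accumulates.

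### 2.2 Tighter bounds

One might hope to remove the floor by improving (2.1). A *tightening* assigns to each example a continuous symmetric matrix function $\Sigma_j'(\theta)\preceq\Sigma_j(\theta)$ for which (2.2) still holds. It may depend on the labels and on the whole data set.

**Theorem 4.** *Let $n\ge4$, $\kappa\ge Cn^2$ and $m\ge1$. There are a problem in $\mathcal P(n,\kappa)$ and a box in $\mathbb R^d$, on which $\mathcal E\ge c\Phi/\log^2\kappa$, with the following property. If any tightening is used in (2.3), the mean step points strictly inward on every face of the box, and the box contains a rest point. For $m\le cn\kappa/\log n$, the factor $\log^2\kappa$ can be dropped.*

All proofs are in the Supplement.

## 3 Example

The failure already appears in ordinary logistic regression. Let $n=2$, $m=1$ and $\lambda=1/\kappa$. Write $\ell_j(\theta)=\log(1+e^{-\theta^\top x_j})$, with the label absorbed into the sign of $x_j$.

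**Theorem 5.** *Let $d=1$ and $10/\sqrt\kappa\le\alpha\le1/2$. Suppose that a fraction $1-\alpha$ of the data has $x_j=1$ and the rest has $x_j=-1/\sqrt\kappa$. Then the minimizer of $L$ is positive, but for every schedule and initial point SPFB converges almost surely to a point $\bar\theta\le-\alpha\sqrt\kappa/10$.*

*Moreover, for large $\kappa$ and $m=1$, the worst excess loss of a rest point over $\mathcal P(2,\kappa)$ is $\Theta(\sqrt\kappa)$.*

With $\kappa=10^6$ and $\alpha=0.01$, the optimum misclassifies 1% of the data and the limit of SPFB misclassifies 99%.

By Fatou's lemma, the expected excess loss does not tend to zero, so the conclusion of [14, Theorem 2] fails. That theorem also posits a uniform second-moment bound, which no regularized objective satisfies on all of $\mathbb R^d$. Here the iterates stay in a deterministic bounded interval, on which the bound does hold. In dimension one the low-rank construction of [14] discards nothing, so the example also applies to their method LSPFB.

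## 4 Discussion

The floor comes from computing the curvature and the gradient on the same batch. Two independent batches restore convergence [1, Theorem 1]. A looser bound that does not depend on the example also removes the dependence. Theorem 4 shows that a tighter bound does not remove the floor.

Theorems 3 and 4 use general feature maps with $d>T$ and $T$ large. They do not imply that the data sets tested in [14] have a large floor. The exact law remains open in fixed dimension, for the block features of multinomial logistic regression, for $n\le3$, and for $\kappa\ll n^2$. Theorem 5 shows that it is different for $n=2$. Finally, trajectories that do not converge are covered by Theorem 2(b) but not by Theorem 2(a).

---

# Supplementary material

Since $\beta(u)=\frac14\int_0^1\operatorname{sech}^2(su/2)\,ds$, the function $\beta$ is smooth and even, with $\beta'(u)<0$ for $u>0$ and $|\beta'|\le1/8$. From its definition and $\tanh x\ge x/(1+x)$ for $x\ge0$,

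$$\frac1{4+2|u|}\le\beta(u)\le\min\Big\{\frac14,\frac1{2|u|}\Big\},\qquad|\beta'(u)|\le\frac C{(1+|u|)^2}.\tag{S.1}$$

We use the Robbins–Siegmund theorem [11] in the following form, where $\mathbb E_t$ denotes expectation given the past. Suppose $U_t,Y_t\ge0$ are adapted and $\mathbb E_tU_{t+1}\le U_t-Y_t+M\eta_t^2(1+U_t)$ for a constant $M$. Then almost surely $U_t$ converges and $\sum Y_t<\infty$.

## A Proof for Theorem 2: upper bounds

Rescaling the features and the parameter, we may assume that $\lambda=1/\kappa$ and that feature differences have norm at most 1. Then $\|l_i\|\le1$ and $\|\nabla\ell_j\|\le1$.

**Lemma 1.** *For every $\theta$, $\|\Sigma(\theta)\|\le n/4$ and $\|\Sigma(\theta)\theta\|\le2n$.*

*Proof.* The first bound is immediate. For the second, let $H_i=\log z_i-\theta^\top\mu_i$ be the entropy of the model restricted to the first $i$ labels. Put $N_i=e^{H_i}$ and $q_i=1/(1+e^{-u_i})$.

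With $\mathrm h$ the binary entropy, the chain rule and Gibbs' inequality give

$$H_i+q_i=(1-q_i)H_{i-1}+q_i+\mathrm h(q_i)\le\log(N_{i-1}+e).$$

Hence $N_i\le(N_{i-1}+e)e^{-q_i}\le N_{i-1}-q_iN_{i-1}/2+e$. Since $N_n\ge1=N_1$, summing gives $\sum_iq_iN_{i-1}\le2en$. Also,

$$H_{i-1}=\log(q_iN_{i-1})+\log(1/q_i)\le q_iN_{i-1}/e+|u_i|+\log2.$$

Finally $l_i^\top\theta=u_i+H_{i-1}$, so (S.1) yields

$$\|\Sigma\theta\|\le\sum_i\beta(u_i)\big(2|u_i|+\log2+q_iN_{i-1}/e\big)\le n+\frac{n\log2}4+\frac n2\le2n.\qquad\blacksquare$$

*Proof of Theorem 2.* Write $\bar\Sigma=\mathbb E\Sigma_B$, $A_B=\Sigma_B+\lambda I$ and $\xi=g_B-\mathbb Eg_B$. Then $A_B\Delta_B=-(\nabla L+\xi)$.

The average of vectors $x_j$ over a batch has variance at most $\frac1{mT}\sum_j\|x_j\|^2$. In particular, $\mathbb E\|\xi\|^2\le1/m$.

(a) At a rest point $\mathbb E\Delta_B=0$, so

$$\lambda\,\mathbb E\|\Delta_B\|^2\le\mathbb E\Delta_B^\top A_B\Delta_B=-\mathbb E\xi^\top\Delta_B\le\big(\mathbb E\|\Delta_B\|^2/m\big)^{1/2}.$$

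Therefore

$$\mathbb E\|\Delta_B\|^2\le\kappa^2/m,\qquad\mathbb E\Delta_B^\top A_B\Delta_B\le\kappa/m.\tag{A.1}$$

Moreover $\nabla L=-\mathbb E\Sigma_B\Delta_B=-\mathbb E(\Sigma_B-\bar\Sigma)\Delta_B$. By Cauchy–Schwarz, every vector $x$ satisfies

$$|x^\top\nabla L|\le\frac\kappa m\max_j\|\Sigma_jx\|.\tag{A.2}$$

Taking unit vectors $x$ gives $\|\nabla L\|\le n\kappa/(4m)$. By strong convexity, $\mathcal E\le\kappa\|\nabla L\|^2/2\le n^2\kappa^3/(32m^2)$.

Next let $X=L(\theta)+\frac\lambda2\|\theta\|^2$, so that $\mathcal E\le X$ and $\|\theta\|^2\le\kappa X$. Strong convexity and $L(0)=\log n$ give $X\le\log n+\theta^\top\nabla L$. Lemma 1 and (A.2) with $x=\theta$ now give

$$X\le\log n+2n\kappa/m.$$

Applying Cauchy–Schwarz in the seminorm of $\Sigma_B$ instead, and then (A.1) and Young's inequality,

$$\theta^\top\nabla L\le\Big(\theta^\top\bar\Sigma\theta\cdot\frac\kappa m\Big)^{1/2}\le\Big(\frac{2n}m\Big)^{1/2}\kappa^{3/4}X^{1/4}\le\frac34\kappa\Big(\frac{2n}m\Big)^{2/3}+\frac X4.$$

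So $X\le\frac43\log n+\kappa(2n/m)^{2/3}$. The three bounds together give $\mathcal E\le2\Phi$.

(b) At an arbitrary $\theta$, let $A=\mathbb EA_B$, $x=A^{-1}\nabla L$, $G^2=x^\top Ax$ and $\chi=(A_B-A)x$. Then $\Delta_B=-x-A_B^{-1}(\xi-\chi)$ and $\nabla L=A_Bx-\chi$. Both $\xi$ and $\chi$ have mean zero, and $\mathbb E\|\chi\|^2\le nG^2/(4m)$. Thus

$$\nabla L^\top v=-G^2+\mathbb E\chi^\top A_B^{-1}(\xi-\chi)\le-G^2+\frac{G\kappa\sqrt n}{2m}\le-\frac{G^2}2+\frac{n\kappa^2}{8m^2}.$$

As $A\preceq nI$, we have $G^2\ge2\lambda\mathcal E/n$. Hence $\nabla L^\top v\le-\frac\lambda n(\mathcal E-\mathcal E_0)$, where $\mathcal E_0=n^2\kappa^3/(8m^2)$.

Let $U_t=(\mathcal E(\theta_t)-\mathcal E_0)_+^2$. The gradient of $L$ is Lipschitz, and $\|\Delta_B\|^2+\|\nabla L\|^2$ is at most a constant times $1+\mathcal E$. Using $(a+b)_+^2\le a_+^2+2a_+b+b^2$, we obtain

$$\mathbb E_tU_{t+1}\le U_t-\frac{2\lambda}n\eta_tU_t+M\eta_t^2(1+U_t)$$

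for some constant $M$. By Robbins–Siegmund, $U_t\to0$ almost surely. $\blacksquare$

## B Proof for Theorem 3: lower bounds

In Sections B and C we take $\lambda=9/\kappa$ and keep all feature differences below 3 in norm.

### B.1 Replicating one example

A *template* is one labeled example whose features $(a(y),h(y))$ are split into a shared part $a$ and a private part $h$. Fix $\tau\ge m\lambda$ and let $\sigma=\sqrt{m\lambda/\tau}\le1$. Make $T$ copies of the template, with parameter $\theta=(w,p_1,\dots,p_T)$, where copy $j$ has scores

$$w^\top a(y)+\sigma p_j^\top h(y).$$

Let $\ell$ be the template's loss and put $\Lambda(w)=\ell(w,0)+\frac\lambda2\|w\|^2$. Since $\ell$ is 3-Lipschitz and $\min L\le\min\Lambda$,

$$\mathcal E(\theta)\ge\Lambda(w)-\min\Lambda-3\max_j\|p_j\|.\tag{B.1}$$

Split the template's gradient $g$ and matrix $\Sigma$ at $(w,\sigma p)$ into blocks, and define

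$$F(w,p)=g_a+\lambda w-\Sigma_{ah}(\Sigma_{hh}+\tau I)^{-1}(g_h+\tau\sigma p),$$

$$S(w,p)=\Sigma_{aa}+\lambda I-\Sigma_{ah}(\Sigma_{hh}+\tau I)^{-1}\Sigma_{ha}\succeq\lambda I.$$

Eliminating the private coordinates from (2.3) gives

$$\Delta w=-\Big(\sum_{j\in B}S(w,p_j)\Big)^{-1}\sum_{j\in B}F(w,p_j),\qquad\Delta p_j=-p_j\quad(j\notin B).\tag{B.2}$$

The pair $(\Delta w,\ p_B+\Delta p_B)$ is a smooth function $\Psi(w,p_B)$ that does not depend on $T$. We abbreviate

$$F(w)=F(w,0)=\nabla\Lambda(w)+b(w),\qquad b=-\Sigma_{ah}(\Sigma_{hh}+\tau I)^{-1}g_h.$$

**Lemma 2.** *Let $w$ be scalar and suppose $F(W)<0$. There is $W'>W$ such that, for each sufficiently small $\delta>0$ and all sufficiently large $T$, the mean step points strictly inward on every face of the box $\{w\in[W,W'],\ \|p\|_\infty\le\delta\}$. This box contains a rest point. If $F(W)>0$, the same holds with an interval $[W',W]$.*

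*If the sign of $F(W)$ is the same for every $\Sigma'\preceq\Sigma$ satisfying (2.2) at $(W,0)$, then one box and one $T$ work for all tightenings.*

*Proof.* The function $F(w)-\lambda w$ is bounded, so $F$ has the opposite sign at a distant point $W'$. Both signs persist for small $p_j$. By (B.2), the step points inward on the two $w$-faces.

On the box, $\|p_j+\Delta p_j\|\le M$ for $j\in B$, with $M$ independent of $T$. So the mean step in $p_j$ is within $Mm/T$ of $-p_j$, and points inward for large $T$. A continuous field that points inward on every face of a box has a zero there, by the Poincaré–Miranda theorem.

Any $\Sigma'$ satisfying (2.2) is positive semidefinite. Hence $\Sigma_j'\preceq\Sigma_j$ is supported on the coordinates $(w,p_j)$, formula (B.2) holds with each example's own matrix, and the bounds above are uniform. The set of admissible pairs $(p,\Sigma')$ is closed and locally bounded. By compactness, the signs also persist uniformly for small $p$. $\blacksquare$

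**Lemma 3.** *Suppose $F(w^\circ)=0$ and the Jacobian $J=DF(w^\circ)$ satisfies $x^\top Jx>0$ for all $x\ne0$. Fix a schedule and $\delta>0$. For all sufficiently large $T$, SPFB started at $\theta^\circ=(w^\circ,0)$ converges with probability at least $1-\delta$ to a rest point within distance $\delta$ of $\theta^\circ$.*

*Proof.* In this proof, constants may depend on everything except $T$. Let $S=S(w^\circ,0)$. For a vector $x$ of private coordinates, $\mathbb E\|x_B\|^2=(m/T)\|x\|^2$. Together with (B.2) and the smoothness of $\Psi$, this gives, for $\|\theta-\theta^\circ\|\le1$,

$$\big\|Dv(\theta)-\operatorname{diag}(-S^{-1}J,-I)\big\|=O\big(\|\theta-\theta^\circ\|+T^{-1/2}\big).$$

It also gives $\|v(\theta^\circ)\|=O(T^{-1/2})$ and $\|\Delta_B\|=O(1)$.

Use the inner product defined by $\operatorname{diag}(S,I)$, with norm $|\cdot|$. There are $\varrho,a>0$ such that, for large $T$,

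$$\langle v(\theta)-v(\theta'),\theta-\theta'\rangle\le-a|\theta-\theta'|^2$$

on the ball of radius $2\varrho$ about $\theta^\circ$. The field thus points inward on a sphere of radius $O(T^{-1/2})$ about $\theta^\circ$. By Brouwer's theorem, it has a zero $\bar\theta$ inside that sphere.

Let $U_t=|\theta_t-\bar\theta|^2$. While $U_t\le\varrho^2$, we have $\mathbb E_tU_{t+1}\le(1-2a\eta_t)U_t+M\eta_t^2$. By the maximal inequality for nonnegative supermartingales, the conditional probability that $U_t$ exceeds $\varrho^2$ after a time $t_1$ is at most

$$\varrho^{-2}\Big(U_{t_1}+M\sum_{t\ge t_1}\eta_t^2\Big).\tag{B.3}$$

If it never does, Robbins–Siegmund applied to the stopped process gives $U_t\to0$.

As long as the batches are pairwise disjoint, each private coordinate is zero when it is sampled. Then $w_t=w^\circ$ and $\|p_t\|^2=P_t$, where $P_{t+1}=(1-\eta_t)^2P_t+M'\eta_t^2$. This deterministic sequence is independent of $T$ and tends to zero.

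Choose $t_1$ so that $P_{t_1}$ and the sum in (B.3) are small. Then take $T$ so large that $\bar\theta$ is close to $\theta^\circ$ and the first $t_1$ batches are disjoint with probability at least $1-\delta/2$. On that event, (B.3) is at most $\delta/2$. $\blacksquare$

### B.2 Small batches

*Proof of Theorem 3(a).* Set

$$\tau=m\lambda,\qquad\zeta=\min\{1,(m/n)^{1/3}\},\qquad W=\frac{n\zeta^2}{100\tau}.$$

The assumptions give $W\ge2\log n$, $\lambda W\le1/(100\zeta)$ and $\zeta^2\ge1/n$. Use the following template, with true label $n$.

| Label | $a$ | $h$ |
|---|---|---|
| $1$ | $1$ | $\zeta$ |
| $2,\dots,n-1$ | $0$ | $0$ |
| $n$ | $0$ | $-1$ |

At $(w,0)$ we have $z_i=e^w+i-1$. Put

$$\pi=\frac{e^w}{z_{n-1}},\quad r=\frac{z_{n-1}}{z_n}\ge\frac12,\quad s=1+\zeta\pi,\quad\beta_n=\beta(\log z_{n-1}),\quad\Gamma=\frac1\pi\sum_{i=1}^{n-2}\beta(\log z_i)\frac{e^{2w}}{z_i^2}.$$

Then $g=r\binom{\pi}{s}$ and $\Sigma=\pi\Gamma\binom1\zeta\binom1\zeta^{\!\top}+\beta_n\binom\pi s\binom\pi s^{\!\top}$. Substitution gives

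$$F(w)=\lambda w-\frac{r\pi(\Gamma\zeta-\tau)}{\pi\Gamma\zeta^2+\beta_ns^2+\tau}.\tag{B.4}$$

We claim that

$$F(w)<0\ \text{ for all }w\le W,\qquad F(W)\le-1/400.\tag{B.5}$$

For $w\le0$, the first term of $\Gamma$ and (S.1) give $\Gamma\ge(n-2)\beta(w)e^{|w|}\ge n/8$. Hence $\Gamma\zeta>\tau$ and $F(w)<0$.

For $0\le w\le W$, every $\beta(\log z_i)$ in $\Gamma$ is at least $\beta_n$, and $\beta_n\ge1/(8W)$. Also,

$$\sum_{i=1}^{n-2}\frac1{z_i^2}\ge\frac1{z_1}-\frac1{z_{n-1}}=\frac{n-2}{e^wz_{n-1}}.$$

Thus $\Gamma\ge n\beta_n/2$, which implies $\tau\le0.16\,\Gamma\zeta^2$ and $\beta_ns^2\le8\Gamma\zeta^2$. By (B.4),

$$F(w)\le\lambda w-\frac\pi{40\zeta}.$$

If $w\le\log n$, this is at most $\lambda\log n-1/(40n)<0$. If $w\ge\log n$, then $\pi\ge1/2$, and it is at most $(1/100-1/80)/\zeta\le-1/400$. This proves (B.5).

For $w\ge W$,

$$\Lambda(w)-\min\Lambda\ge W+\frac\lambda2W^2-\log n\ge\frac{W+\lambda W^2}2\ge c\Phi.\tag{B.6}$$

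The last step uses $W\ge2\log n$, together with $W=n\kappa/(900m)$ when $m\ge n$ and $\lambda W^2=\kappa(n/m)^{2/3}/90000$ when $m\le n$. Lemma 2 and (B.1) now give the required rest point.

It remains to control the trajectory. By Theorem 2(b) and $\frac\lambda2\|\theta\|^2\le\log n+\mathcal E$, almost surely $\|\theta_t\|\le M$ for all large $t$. Here $M>W$ depends only on $n,\kappa,m$. Therefore, for large $t$,

$$|p_{j,t+1}|\le(1-\eta_t)|p_{j,t}|+M'\eta_t\mathbf 1\{j\in B_t\},$$

with $M'$ also depending only on $n,\kappa,m$. The martingale $\sum_t\eta_t(\mathbf 1\{j\in B_t\}-m/T)$ converges, so $\limsup_t|p_{j,t}|\le M'm/T$.

Take $T$ large. By (B.2), (B.5) and continuity, there is $a>0$ such that eventually $\Delta w\ge a$ whenever $w_t\in[-M,W]$. The increments of $w_t$ tend to zero and $\sum\eta_t=\infty$, so $\liminf_tw_t\ge W$. Equations (B.1) and (B.6) finish the proof. $\blacksquare$

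### B.3 Large batches

*Proof of Theorem 3(b).* In this range it suffices to obtain excess loss $c\min\{n^2\kappa^3/m^2,\log n\}$.

Let $K$ be a large absolute constant. The constants in $O(\cdot)$ below do not depend on $K$. By the assumption on $\kappa$, we may suppose $\lambda\le K^{-6}n^{-2}$. Set

$$k=\Big\lfloor\frac n4\Big\rfloor,\quad Q=\frac1{K\sqrt\lambda},\quad D=\frac Q{2k},\quad\tau=\max\Big\{m\lambda,\frac k{\sqrt{\lambda\log n}}\Big\},\quad\rho=\frac k\tau.$$

Then $Q\ge K^2n$, $D\ge K^2$, $\rho\le\sqrt{\lambda\log n}\le K^{-3}$, and $2ne^{1-Q/2}\le\lambda$.

The template has two shared coordinates and true label $n$.

| Label | $a$ | $h$ |
|---|---|---|
| $2j-1$, for $j\le k$ | $(-1+\frac j{2k},\ 0)$ | $0$ |
| $2j$, for $j\le k$ | $(-1+\frac j{2k},\ -1)$ | $-1$ |
| $2k+1,\dots,n-1$ | $(0,0)$ | $0$ |
| $n$ | $\gamma=(\gamma_1,\gamma_2)$ | $1$ |

We will choose $\gamma$ in the rectangle $|\gamma_1|\le1/(2Q)$, $|\gamma_2|\le1/K$ so that Lemma 3 applies at $w^\circ=(Q,-1)$. Throughout this rectangle $|\gamma^\top w^\circ|\le1$, so $r=z_{n-1}/z_n\ge1/4$.

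*Step 1: estimates for $b$.* In this step only, multiply the first feature coordinate by $Q$ and divide the first parameter by $Q$.

Call each of the $k$ pairs a *level*, and let the labels $2k+1,\dots,n-1$ form one more level. The scores in pair $j$ are $-Q+jD$ and $-Q+jD+1$. The last level has score 0.

Let $V_i$ be the feature covariance under the model restricted to the first $i$ labels. For $i<n$, deleting all levels below that of label $i$ changes $\log z_i$, $\mu_i$ and $V_i$ by $O\big(\sum_{s\ge1}(sD)^2e^{-sD}\big)=O(1/D)$. This gives the following estimates, in which $D_i\in\{D,kD\}$.

| Label $i\ge2$ | $u_i$ | $l_i$ | $V_{i-1}$ |
|---|---|---|---|
| first of a level | $D_i+O(1)$ | $(D_i,0,0)+O(1)$ | $O(1)$ |
| second of a pair | $1+O(1/D)$ | $(0,-1,-1)+O(1/D)$ | $O(1/D)$ |
| $2k+2,\dots,n-1$ | not needed | $O(1/D)$ | $O(1/D)$ |
| $n$ | not needed | $(Q\gamma_1,\gamma_2,1)+O(1/D)$ | $O(1/D)$ |

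Index the coordinates by $1,2,h$. Since $\nabla u_i=l_i$ and the Jacobian of $l_i$ is $-V_{i-1}$, each term of (2.1) satisfies

$$\partial_\alpha\big[\beta(u)\,l_{\alpha'}l_h\big]=\beta'(u)\,l_\alpha l_{\alpha'}l_h-\beta(u)\big(V_{\alpha\alpha'}l_h+l_{\alpha'}V_{\alpha h}\big).$$

By the table and (S.1), the entries $\Sigma_{1h},\Sigma_{2h},\Sigma_{hh}$ and their first derivatives are $O(k)$. In $\Sigma_{2h}$ and $\partial_2\Sigma_{2h}$, every label other than the second of a pair contributes $O(1/K)$. So

$$\Sigma_{2h}=k\big(\beta(1)+O(1/K)\big),\qquad\partial_2\Sigma_{2h}=k\big(|\beta'(1)|+O(1/K)\big).$$

As $g=-rl_n$, we have $b=\phi\,\Sigma_{ah}$ with $\phi=r\,l_{n,h}/(\Sigma_{hh}+\tau)$. Using $\nabla\log r=-(1-r)l_n$ and $k/\tau=\rho\le K^{-3}$, we find that $\phi$ is of order $1/\tau$, that $\partial_1\log\phi=O(1)$, and that $\partial_2\log\phi=O(1/K)$.

Returning to the original coordinates, for large $K$ we obtain at $w^\circ$

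$$c\rho\le b_2\le C\rho,\qquad\partial_2b_2\ge c\rho,\qquad|b_1|,\,|\partial_1b_2|,\,|\partial_2b_1|\le\frac{C\rho}Q,\qquad|\partial_1b_1|\le\frac{C\rho}{Q^2}.\tag{B.7}$$

*Step 2: a stable zero.* Let $\bar a$ be the shared part of $\mu_{n-1}$. Then $\|\bar a\|\le2ne^{1-Q/2}\le\lambda$. The equation $F(w^\circ)=0$ reads

$$\gamma=\bar a+(\lambda w^\circ+b)/r.$$

The right side is continuous in $\gamma$. Its first coordinate is $O(\lambda Q+\rho/Q)=O(K^{-2})/Q$, and its second is $O(\lambda+\rho)$. It therefore maps the rectangle into itself. Brouwer's theorem gives a solution, and this solution has $|\gamma_2|=O(\lambda+\rho)$.

Since $\nabla^2\Lambda\succeq\lambda I$, completing the square in (B.7) gives

$$x^\top DF(w^\circ)x\ge\lambda\|x\|^2-\frac{C\rho}{Q^2}x_1^2\ge\lambda\Big(1-\frac CK\Big)\|x\|^2.$$

So Lemma 3 applies.

*Step 3: the excess loss.* We have $\partial_2\Lambda(w^\circ)=-b_2\le-c\rho$. Along the ray $w^\circ+te_2$, $t\ge0$, the paired labels have total probability at most $\lambda$. At least $n/4$ labels have score 0. Bounding the variance of the second feature by its second moment,

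$$\partial_2^2\Lambda\le2\lambda+\frac4n\gamma_2^2\,e^{1+|\gamma_2|t}.$$

Here $\gamma_2^2=O(\lambda\log n)$. For $t\le c'\rho/\lambda$, with $c'$ a small constant, we also have $|\gamma_2|t\le\frac12\log n$. Hence $\partial_2^2\Lambda=O(\lambda)$ on this segment. Taking $t$ to be a small constant multiple of $\rho/\lambda$ gives

$$\Lambda(w^\circ)-\min\Lambda\ge\frac{c\rho^2}\lambda=c\min\Big\{\frac{k^2}{m^2\lambda^3},\ \log n\Big\}.$$

Lemma 3, with $\delta$ decreased if necessary, and (B.1) finish the proof. $\blacksquare$

## C Proof for Theorem 4: tighter bounds

The next lemma shows that (2.1) can hardly be tightened when the first two labels carry almost all the probability. For $n=2$ it is the known sharpness of the logistic bound [5], and its proof uses the same reflection point.

**Lemma 4.** *Suppose $f(1),\dots,f(n)$ are affinely independent and $\Sigma'\preceq\Sigma$ satisfies (2.2). Then*

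$$\Sigma'\succeq(1-\epsilon)\Sigma,\qquad\text{where }\ \epsilon=\sum_{i=2}^n\Big(1-\frac{z_i}{z_n}\Big).$$

*Proof.* The vectors $l_2,\dots,l_n$ are linearly independent. Let $R$ have columns $\sqrt{\beta(u_i)}\,l_i$. Since $0\preceq\Sigma'\preceq RR^\top$, we can write $\Sigma'=RNR^\top$ with $0\preceq N\preceq I$.

Fix $i$, and choose $x$ with $x^\top l_i=1$ and $x^\top l_k=0$ for $k\ne i$. Put $q=1/(1+e^{-u_i})$ and $P=z_i/z_n$. Then $x^\top(f(y)-\mu_n)$ equals $-q$ for $y<i$, equals $1-q$ for $y=i$, and vanishes for $y>i$.

Let $\psi(t)=\log(1-q+qe^t)-qt$. Applying (2.2) to $tx$, and then concavity of the logarithm,

$$\tfrac12t^2\beta(u_i)N_{ii}\ge\log\big(1-P+Pe^{\psi(t)}\big)\ge P\psi(t).$$

At $t=-2u_i$ we have $\psi(t)=\frac12\beta(u_i)t^2$, so $N_{ii}\ge P$. If $u_i=0$, let $t\to0$ instead. Thus $I-N$ is positive semidefinite with trace at most $\epsilon$, and $N\succeq(1-\epsilon)I$. $\blacksquare$

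*Proof of Theorem 4.* Given a template, append $n$ private coordinates with features $\omega e_y$, where $\omega>0$ is small. This makes the features affinely independent. It leaves $\Lambda$ unchanged and changes $F(W)$ arbitrarily little at any given $W$.

Let $F'$ be $F$ computed from any $\Sigma'\preceq\Sigma$ satisfying (2.2). By Lemma 4, $\|\Sigma-\Sigma'\|\le\epsilon\|\Sigma\|$. Since $\|\Sigma\|\le9n/4$ and $\|g_h\|\le3$, the resolvent identity gives

$$|F'(W)-F(W)|\le C\epsilon\Big(\frac n\tau+\frac{n^2}{\tau^2}\Big).\tag{C.1}$$

*Small batches.* Let $K$ be a large constant and suppose $m\le n\kappa/(900K\log n)$. Use the template of Section B.2. Now $W\ge K\log n$, $\epsilon\le n^2e^{-W}$ and $n/\tau\le100nW$.

So (C.1) is at most $Cn^4W^2e^{-W}<1/800$, and (B.5) gives $F'(W)<0$. Lemma 2, (B.1) and (B.6) give a box on which $\mathcal E\ge c\Phi$.

*Larger batches.* Here $\Phi=O(\min\{n^2\kappa^3/m^2,\log n\})$. Set

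$$W=4\log\kappa,\qquad\tau=\max\Big\{m\lambda,\ \frac n{W\sqrt\lambda}\Big\}.$$

Since $\kappa$ is large, $W\sqrt\lambda\le1/8$, and so $\tau\ge n$.

Give label 1 the features $(a,h)=(0,0)$. Give label 2, the true label, the features $(\gamma,1)$, where $0\le\gamma\le5\sqrt\lambda\le1/W$. Give all other labels the features $(-1,0)$.

At $w=W$, the labels $i\ge3$ have total probability at most $n\kappa^{-4}\le\lambda$. For these labels $|u_i|\le W+2$ and

$$l_i=-\frac{z_2}{z_{i-1}}\,(1+\gamma q,\ q),\qquad q=\frac{e^{\gamma W}}{z_2}\ge\frac12,\qquad\frac{z_2}{z_{i-1}}\ge\frac12.$$

Label 2 contributes a nonnegative amount to $\Sigma_{ah}$. Hence $\Sigma_{ah}\ge cn/W$, $\Sigma_{hh}\le\tau$ and $-g_h\ge1/4$. It follows that, uniformly in $\gamma$,

$$b(W)\ge3\rho,\qquad\text{where }\ \rho=\frac{c_0n}{W\tau}\le\sqrt\lambda$$

and $c_0\in(0,1]$ is an absolute constant.

At $\gamma=0$ we have $\Lambda'(W)>0$. At $\gamma=5\sqrt\lambda$ we have $\Lambda'(W)\le\lambda W-\gamma/4\le-\rho$. Choose $\gamma$ with $\Lambda'(W)=-\rho$, so that $F(W)\ge2\rho$. Since $\epsilon\le n^2\kappa^{-4}$, the error (C.1) is less than $\rho$. Thus $F'(W)>0$, and Lemma 2 gives a box on which $w\le W$.

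By convexity, $\Lambda(w)\ge\Lambda(W)$ for $w\le W$. On $[W,\infty)$ we have $\Lambda''\le\lambda+\gamma^2+ne^{-W}\le27\lambda$. Therefore

$$\Lambda(W)-\min\Lambda\ge\frac{\rho^2}{54\lambda}=\frac{c_0^2}{54}\min\Big\{\frac{n^2}{W^2m^2\lambda^3},\ 1\Big\}\ge\frac{c\,\Phi}{\log^2\kappa}.$$

Equation (B.1) finishes the proof. $\blacksquare$

## D Proof for Theorem 5: logistic regression

*Proof.* For an example $x$ with margin $u=\theta^\top x$, we have $\Sigma=\beta(u)xx^\top$ and $\nabla\ell=(\beta(u)u-\frac12)x$. Hence

$$\theta^+:=\theta+\Delta=\frac{x}{2\big(\beta(u)\|x\|^2+\lambda\big)}.\tag{D.1}$$

In particular $\|\theta^+\|\le\kappa/2$. As $\eta_t\le1$ eventually, the iterates stay in a deterministic bounded set.

On the given data, $L'(0)=-\frac12(1-\alpha-\alpha/\sqrt\kappa)<0$, so the minimizer is positive. The mean step is

$$v(\theta)=-\theta+\frac{1-\alpha}{2(\beta(\theta)+\lambda)}-\frac{\alpha\sqrt\kappa}{2\big(1+\beta(\theta/\sqrt\kappa)\big)}.$$

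By (S.1), $v(\theta)<-\theta+|\theta|+2-\frac25\alpha\sqrt\kappa$. So $v(\theta)<0$ for all $\theta\ge-\alpha\sqrt\kappa/10$.

On $(-\infty,0]$, the second term of $v$ is nonincreasing and the third has derivative at most $1/16$. Thus $v$ is strictly decreasing there, and it tends to $+\infty$ as $\theta\to-\infty$. It has a unique zero $\bar\theta\le-\alpha\sqrt\kappa/10$, and $(\theta-\bar\theta)v(\theta)<0$ at every other point. Robbins–Siegmund applied to $(\theta_t-\bar\theta)^2$ gives $\theta_t\to\bar\theta$ almost surely.

Taking $\alpha=1/2$ gives $\mathcal E(\bar\theta)\ge\sqrt\kappa/40-\log2$.

For the matching upper bound, take any data with $\|x_j\|\le1$ and suppose $\lambda\|\theta\|^2\ge1$. By (S.1), $|u|-2\beta(u)u^2<2$. By (D.1) and $u^2\le\|x\|^2\|\theta\|^2$,

$$\frac{\theta^\top\theta^+}{\|\theta\|^2}\le\frac{|u|}{2\beta(u)u^2+2\lambda\|\theta\|^2}<1$$

for every example, so $\theta$ is not a rest point. Every rest point therefore has $\|\theta\|<\sqrt\kappa$, and hence $\mathcal E\le\sqrt\kappa+\log2+\frac12$. $\blacksquare$
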